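\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[The Regularization Inequality from the Mean Step]{The Regularization Inequality for Stochastic Gradient Descent follows from the Mean Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65K10, 90C06}
\keywords{Stochastic Gradient Descent, Kaczmarz method, Least Squares}

\begin{abstract}
We give a short proof of Steinerberger's inequality for stochastic gradient descent on a linear system $Ax=b$ with rows $a_i$,
$$ \mathbb{E}\,\|Ax_{k+1}-b\|^2 \leq \left(1+\frac{\alpha}{\|A\|_F^2}\right)\|Ax_k-b\|^2-\frac{2}{\|A\|_F^2}\|A^T(Ax_k-b)\|^2,$$
with the sharp constant $\alpha=\max_i\|Aa_i\|^2/\|a_i\|^2$. Each step is orthogonal to the error it leaves behind. This bounds $\|Ax_{k+1}-b\|^2$ by an affine function of the step, whichever row is used. The right-hand side above is the value of that function at the mean step.
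\end{abstract}

\maketitle

\section{Introduction}

\subsection{Stochastic Gradient Descent.}
Let $A\in\mathbb{R}^{m\times n}$ have nonzero rows $a_1,\dots,a_m$ and let $x$ be a solution of
$$Ax=b.$$
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|A\|_F^2=\sum_i\|a_i\|^2$. Given an approximation $x_k$, draw the index $i$ with probability $\|a_i\|^2/\|A\|_F^2$ and move to the nearest point satisfying the $i$-th equation,
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\frac{\langle a_i,x_k\rangle-b_i}{\|a_i\|^2}\,a_i.
\end{equation}
The symbol $\mathbb{E}$ denotes the average over this draw, with $x_k$ held fixed. This is the Randomized Kaczmarz method of Strohmer \& Vershynin \cite{sv}, which Needell, Srebro \& Ward \cite{nsw} identified as stochastic gradient descent for least squares. Steinerberger \cite{stein} explained its fast initial progress by the inequality in the abstract. (The sign in \eqref{eq:sgd} and the probabilities are those used in the proofs of \cite{stein}.) Our purpose is to simplify the proof of that inequality.

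\subsection{A Motivating Example.}
Take $n=2$, so that each equation describes a line through $x$. The next iterate is the foot of the perpendicular from $x_k$ to one of these lines. By Thales' theorem, all such feet lie on the circle whose diameter joins $x$ to $x_k$ (see Fig.~1). On a circle, the squared distance from a fixed point agrees with an affine function. The mean squared length of the step can therefore be read off from the mean step and needs no computation of its own.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.8]
\draw[gray] (0,0) circle (2);
\foreach \t in {65,125,-75}{
  \draw (-2,0) -- (\t:2);
  \draw[dashed] (2,0) -- (\t:2);
  \fill (\t:2) circle (0.06);
}
\fill (-2,0) circle (0.06) node[left] {$x$};
\fill (2,0) circle (0.06) node[right] {$x_k$};
\node[above right] at (65:2) {$x_{k+1}$};
\end{tikzpicture}
\caption{Three equations (solid) and the three possible steps (dashed).}
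\end{figure}

\subsection{Related results.}
The ingredients we use are standard. The right angle at $x_{k+1}$ is the basis of the analysis of $\|x_k-x\|^2$ in \cite{sv}. Gower \& Richt\'arik \cite{gr} expressed that analysis through the expected projection, see also \cite{kt,rt}. The faster decay along large singular vectors was studied by Jiao, Jin \& Lu \cite{jjl} and by Steinerberger \cite{stein0}, who described the mean of the iterates.

The closest argument we know is due to Derezi\'nski \& Dong \cite[Section 3]{dd}. For a random matrix $0\preceq M\preceq I$ and a fixed $N\succeq0$, they use
$$\mathbb{E}\,MNM\preceq\|N\|\,\mathbb{E}\,M^2\preceq\|N\|\,\mathbb{E}\,M,$$
so the idea of reducing the quadratic term to a mean already appears there. One step of their matrix recursion gives the inequality of the abstract with $\|A\|^2$ in place of $\alpha$, a constant that can be larger by a factor of order $\sqrt n$ (see \S 2.3). We make the reduction for a single step vector, before averaging, and keep the constant $\alpha$.

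\section{Results}

\subsection{Main Result.}
The following is Theorem 1 of \cite{stein}. It is stated there for invertible $A$, with a remark covering overdetermined systems that have a unique solution. We only need a solution to exist.

\begin{theorem}[Steinerberger]
Suppose $Ax=b$ has a solution and set
$$\alpha=\max_{1\le i\le m}\frac{\|Aa_i\|^2}{\|a_i\|^2}.$$
Then, for every $x_k\in\mathbb{R}^n$, the random step \eqref{eq:sgd} satisfies
$$ \mathbb{E}\,\|Ax_{k+1}-b\|^2 \leq \left(1+\frac{\alpha}{\|A\|_F^2}\right)\|Ax_k-b\|^2-\frac{2}{\|A\|_F^2}\|A^T(Ax_k-b)\|^2.$$
\end{theorem}

The proof in \cite{stein} is already elementary. It writes the expectation as a weighted sum over the rows and expands each summand. With $r=x_k-x$, this leaves
$$\sum_{i}\langle a_i,r\rangle\langle Ar,Aa_i\rangle\qquad\mbox{and}\qquad\sum_{i}\langle a_i,r\rangle^2\frac{\|Aa_i\|^2}{\|a_i\|^2},$$
which are then treated by separate computations. We also expand a square, and we use the definition of $\alpha$ in the same way, but neither sum arises. The only average we compute is that of the step itself.

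\subsection{A Geometric Explanation.}
Let $d=x_k-x_{k+1}$. In any dimension, the sphere corresponding to Fig.~1 has the equation $\|d\|^2=\langle r,d\rangle$. The proof turns this into the bound
\begin{equation}\label{eq:affine}
\|Ax_{k+1}-b\|^2-\|Ax_k-b\|^2\leq\langle\alpha r-2A^TAr,\,d\rangle.
\end{equation}
Both correction terms in Theorem 1 thus come from one vector, $\alpha r-2A^TAr$, which does not depend on the row. No probability enters \eqref{eq:affine}, so it holds equally for cyclic, greedy or adaptive choices of the row.

\subsection{An Example.}
Let $A$ be square with $AA^T=I+n^{-1/2}J$, where $J$ is the matrix of all ones. Since $Aa_i$ is the $i$-th column of $AA^T$,
$$\|a_i\|^2=1+n^{-1/2}\qquad\mbox{and}\qquad\|Aa_i\|^2=2+2n^{-1/2}.$$
Hence $\alpha=2$, whereas $\|A\|^2=1+\sqrt n$. The only estimate in our proof is $\|Ad\|^2\le\alpha\|d\|^2$, so for this matrix Theorem 1 is an equality for every $x_k$.

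In fact, $\alpha$ cannot be lowered for any invertible $A$. Let $j$ attain the maximum defining $\alpha$ and choose $x_k$ so that $Ax_k-b$ is the $j$-th standard basis vector. Then $d=0$ unless $i=j$, so $\|Ad\|^2=\alpha\|d\|^2$ for every draw and we again have equality.

\subsection{Higher Powers.}
The argument also applies when the error is measured with a power of $A$.

\begin{theorem}
Suppose $A$ is symmetric and $Ax=b$. For an integer $\ell\ge1$, set $\alpha_\ell=\max_i\|A^\ell a_i\|^2/\|a_i\|^2$. Then, with $r=x_k-x$,
$$\mathbb{E}\,\|A^\ell(x_{k+1}-x)\|^2\leq\|A^\ell r\|^2+\frac{\alpha_\ell}{\|A\|_F^2}\|Ar\|^2-\frac{2}{\|A\|_F^2}\|A^{\ell+1}r\|^2.$$
\end{theorem}

This is the bound that the proof of Theorem 2 in the arXiv version of \cite{stein} establishes. The statement printed in that version has $\alpha_\ell\|A^\ell r\|^2$ in place of $\alpha_\ell\|Ar\|^2$. It follows from the bound above when $\|A^{-1}\|\le1$, since then $\|Ar\|\le\|A^\ell r\|$, but it fails in general. For $n=1$, $A=1/2$, $\ell=2$ and $r=1$, it would read $0\le-3/64$.

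\section{Proofs}

\subsection{Proof of Theorem 1}
\begin{proof}
Let $r=x_k-x$. Since $b_i=\langle a_i,x\rangle$, the step $d=x_k-x_{k+1}=\langle a_i,r\rangle a_i/\|a_i\|^2$ is the orthogonal projection of $r$ onto the line spanned by $a_i$. Therefore $\|Ad\|^2\le\alpha\|d\|^2=\alpha\langle r,d\rangle$, and expanding the square gives
$$\|Ax_{k+1}-b\|^2=\|Ar-Ad\|^2\leq\|Ar\|^2+\langle\alpha r-2A^TAr,\,d\rangle.$$
As $\mathbb{E}\,d=\sum_i\langle a_i,r\rangle a_i/\|A\|_F^2=A^TAr/\|A\|_F^2$, the last term has mean
$$\frac{\alpha\|Ar\|^2-2\|A^TAr\|^2}{\|A\|_F^2}.$$
This is the claim, because $Ar=Ax_k-b$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
With the same $r$ and $d$, we have $\|A^\ell d\|^2\le\alpha_\ell\|d\|^2=\alpha_\ell\langle r,d\rangle$. Since $A$ is symmetric,
$$\|A^\ell(r-d)\|^2\leq\|A^\ell r\|^2+\langle\alpha_\ell r-2A^{2\ell}r,\,d\rangle.$$
Now insert $\mathbb{E}\,d=A^2r/\|A\|_F^2$ and use $\langle r,A^2r\rangle=\|Ar\|^2$ and $\langle A^{2\ell}r,A^2r\rangle=\|A^{\ell+1}r\|^2$.
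\end{proof}

\end{document}
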